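\documentclass{amsart}
\usepackage{mathtools,amssymb,natbib,enumitem}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\I}{\mathcal I}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\setlist[enumerate]{label=\alph*)}

\title[Location-free change-point tests]{Change-point tests whose power does not depend on the location of the change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The power of a weighted CUSUM test depends on where the change occurs, even after the size of the change has been standardised. For normal observations with unknown mean and variance, we construct a test of exact level whose whole power function is the same at all $n-1$ locations. Up to an error $o((\log\log n)^{-1/2})$, it is uniformly most powerful among two-sided tests with this property, and maximin for all sizes of the change at once. The likelihood ratio test does not reach this accuracy. For known variance we also give a simple location-free test with explicit level and power.
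\end{abstract}

\maketitle

\section{Introduction}
Tests for at most one change in the mean are usually based on weighted CUSUM statistics (\citet{CH}). Each weight favours some locations of the change at the expense of others. The dependence of the power on the location was studied by \citet{JJS} and, more recently, by \citet{DVW}. To reduce it, \citet{Schwaar} estimates the weight from the data. She sets the goal of a test whose power is independent of the location and whose quantiles can be found analytically, and notes that no uniformly best procedure is known. Her adaptive test is valid and consistent, but under the null hypothesis it is asymptotically the unweighted CUSUM test. For most other weights the quantiles must be simulated (\citet{Franke}).

The existing optimality theory does not provide such a test. \citet{AP} maximise an asymptotic average power, for a given prior on the location and the size of the change. \citet{GHZ} found the rate $\sqrt{\log\log n}$ for the standardised size $\rho$ that can be detected at all locations, and \citet{VFLR} found the sharp threshold $\sqrt{2\log\log n}$. The $\chi^2$-test has the same power everywhere, but it needs a known variance and $\rho$ of order $n^{1/4}$.

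We show that the goal can be reached exactly in finite samples, and at almost no cost. Call a test \emph{location-free} if its power is a function of $\rho$ alone. No weighted CUSUM test is location-free (Theorem \ref{th:no}). However, a modification of the likelihood ratio test at the two ends of the sample is location-free, and its level and power are one-dimensional integrals (Theorem \ref{th:explicit}). This carries over asymptotically to all errors with finite variance (Corollary \ref{cor:finite}). More generally, \emph{every} test can be replaced by a location-free one of the same level, which does not need the variance and loses only $O(\log\log n/\log n)$ in average power (Theorem \ref{th:equal}). A similar statement holds for estimators (Corollary \ref{cor:est}). Our main result is that a single location-free test is best for all $\rho$ simultaneously, up to
\[
O\big((\log\log\log n)^2/\log\log n\big),
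\]
whereas the worst-case power of the likelihood ratio test falls short by at least a constant times $(\log\log n)^{-1/2}$ (Theorem \ref{th:best}).

The closest earlier idea known to us comes from sequential detection, where \citet{Pollak} equalises the expected delay by a quasi-stationary starting value. Our explicit test uses the related fact that a diffusion conditioned to stay in an interval has a stationary version (\citet{Pinsky}). The underlying boundary crossing problem was treated by \citet{DeLong}. Theorem \ref{th:equal} is in the spirit of the Hunt--Stein theorem (\citet[Chapter 8]{LR}), although the model has no group of symmetries that acts transitively on the locations.

Section \ref{sec:model} introduces the model. Section \ref{sec:equal} contains the constructions, and Section \ref{sec:power} compares their power with that of other tests. Two auxiliary lemmas are proved in the appendix.

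\section{The standardised CUSUM statistic}\label{sec:model}
We observe
\begin{equation}\label{eq:model}
X_i=\mu+\delta\,\ind\{i>m\}+\sigma\varepsilon_i,\qquad 1\le i\le n,
\end{equation}
with $1\le m<n$, and test $H_0:\delta=0$. Except in Corollary \ref{cor:finite}, the $\varepsilon_i$ are i.i.d.\ standard normal, with density $f$ and distribution function $\Phi$. Throughout, $n\ge16$, the level $\alpha\in(0,1)$ is fixed, and $C$ denotes constants that depend at most on $\alpha$. Put
\[
s_k=\sqrt{k(n-k)/n},\qquad \rho=s_m\delta/\sigma .
\]
The standardised size $\rho$ is the noncentrality of the two-sample test for known $m$, so it puts all locations on an equal footing. A power that depends on $\delta/\sigma$ alone would not be useful. It would equal the power at $m=1$, where $|\rho|\le|\delta|/\sigma$, and the test would be inconsistent.

The sample mean $\bar X$ is independent of $Y=(X_i-\bar X)_{i\le n}$, and its expectation is a free nuisance parameter. We therefore work with $Y$, which lies in the space $V=\{y\in\R^n:\sum y_i=0\}$ of dimension $d=n-1$. The unit vectors
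\[
u_k=s_k^{-1}\big(k/n-\ind\{i\le k\}\big)_{i\le n},\qquad 1\le k<n,
\]
form a basis of $V$, and $Y\sim\N(\sigma\rho u_m,\sigma^2I)$. The standardised CUSUM statistics are $Z_k=\ip{u_k}{Y}$. We have
\begin{equation}\label{eq:gram}
\ip{u_j}{u_k}=e^{-|t_j-t_k|/2},\qquad t_k=\log\frac{k(n-1)}{n-k},
\end{equation}
where $0=t_1<\dots<t_{n-1}=L:=2\log(n-1)$.

A test is a measurable function $\phi:V\to[0,1]$, giving the probability of rejection. It is \emph{two-sided} if $\phi(-y)=\phi(y)$, and \emph{scale invariant} if it depends only on $\omega=Y/|Y|$. Scale invariant tests do not need $\sigma$. For all other tests $\sigma$ is regarded as known, so we may put $\sigma=1$. We write $\beta_\phi(m,\rho)$ for the power and $E_0$ for the expectation under $H_0$. The test is \textbf{location-free} if
\[
\beta_\phi(1,\rho)=\dots=\beta_\phi(n-1,\rho)=:\beta_\phi(\rho)\qquad\text{for all }\rho\in\R .
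\]

\begin{Lemma}\label{lem:cond}
\begin{enumerate}
\item A test is location-free if and only if the functions $z\mapsto E_0[\phi\mid Z_m=z]$, $1\le m<n$, agree almost everywhere.
\item The power of a scale invariant test is determined by the functions $z\mapsto E_0[\phi\mid\ip{\omega}{u_m}=z]$. If these agree, the test is location-free.
\end{enumerate}
\end{Lemma}
\begin{proof}
We have $\beta_\phi(m,\rho)=E_0[\phi\,e^{\rho Z_m-\rho^2/2}]$. Part a) follows from the uniqueness of Laplace transforms. For b), note that $Z_m=|Y|\ip{\omega}{u_m}$, and that under $H_0$ the direction $\omega$ is uniform and independent of $|Y|$.
\end{proof}

A CUSUM test with positive weights accepts if $|Z_k|\le c_k$ for all $k$, where $0<c_k<\infty$.

\begin{Theorem}\label{th:no}
No choice of $c_1,\dots,c_{n-1}$ makes this test location-free.
\end{Theorem}
\begin{proof}
Given $Z_k=z$, the test accepts with probability $\ind\{|z|\le c_k\}q_k(z)$, where $q_k(z)=P_0(|Z_j|\le c_j\text{ for all }j\ne k\mid Z_k=z)$ is real analytic. If the test were location-free, then $q_1=q_2$ near $0$ and hence on $\R$. The joint density of the $Z_j$ is proportional to $\exp(-\frac12\sum_{i=1}^n(s_iz_i-s_{i-1}z_{i-1})^2)$. Thus $\log q_k(z)=-(s_k^2-\frac12)z^2+O(z)$ as $z\to\infty$. This contradicts $s_1\ne s_2$.
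\end{proof}

We shall use the classical embedding in continuous time. Under $P_0$, let $(Z(s))_{0\le s\le L}$ be the stationary Ornstein--Uhlenbeck process with covariance $e^{-|s-t|/2}$. Let $P_{t,\rho}$ be the law obtained by adding the mean $s\mapsto\rho e^{-|s-t|/2}$. By the Cameron--Martin formula,
\begin{equation}\label{eq:CM}
dP_{t,\rho}/dP_0=e^{\rho Z(t)-\rho^2/2}.
\end{equation}
By \eqref{eq:gram}, the vector $(Z(t_k))_k$ has the law of $(Z_k)_k$ under $P_{t_m,\rho}$. By \eqref{eq:CM}, the conditional law of the path given this vector does not depend on $(m,\rho)$. So the path can be generated from the data: join the CUSUMs by independent Brownian bridges, and then standardise. Hence a \emph{path test} $\phi(Z)$ defines a test $E_0[\phi\mid Z_1,\dots,Z_{n-1}]$ with the same power. Conversely, every test is a path test.

Let $t_{k(t)}$ be the grid point nearest to $t$, and let $\pi_m$ be the fraction of $[0,L]$ on which $k(t)=m$. We define the \textbf{average power} and its continuous version by
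\[
\bar\beta_\phi(\rho)=\sum_m\pi_m\beta_\phi(m,\rho),\qquad B_\phi(\rho)=\frac1L\int_0^LE_{t,\rho}\phi\,dt .
\]
Observe that $\bar\beta_\phi(\rho)\ge\min_m\beta_\phi(m,\rho)$, with equality for location-free tests. Since $t_{k+1}-t_k\le 1/k+1/(n-k-1)$,
\begin{equation}\label{eq:grid}
\int_0^L|t-t_{k(t)}|^{1/2}dt\le\sum_k(t_{k+1}-t_k)^{3/2}\le C .
\end{equation}
The total variation distance between $\N(x,I)$ and $\N(y,I)$ is at most $|x-y|$. Likewise, that between $P_{s,\rho}$ and $P_{t,\rho}$ is at most $|\rho||s-t|^{1/2}$. Thus every path test satisfies
\begin{equation}\label{eq:avg}
|B_\phi(\rho)-\bar\beta_\phi(\rho)|\le C|\rho|/L .
\end{equation}

\section{Equalising technique}\label{sec:equal}

\subsection{An explicit test}
For $\lambda>0$, let $\psi$ solve
\begin{equation}\label{eq:ode}
(f\psi')'=-2\lambda f\psi,\qquad \psi(0)=1,\quad\psi'(0)=0 .
\end{equation}
This is Kummer's function $\psi(z)={}_1F_1(-\lambda;\frac12;\frac{z^2}2)$. As long as $\psi>0$, the function $f\psi'$ is negative and decreasing for $z>0$. Hence $\psi$ decreases to a first zero $c=c(\lambda)$, which is simple. We redefine $\psi$ to be $0$ outside $(-c,c)$. Let $\phi^\psi$ be the path test that \emph{accepts} $H_0$ with probability
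\begin{equation}\label{eq:test}
\psi(Z_1)\,\psi(Z_{n-1})\,\ind\Big\{\sup_{0\le t\le L}|Z(t)|<c\Big\}.
\end{equation}

\begin{Theorem}\label{th:explicit}
\begin{enumerate}
\item For all $1\le m<n$ and $\rho\in\R$, the power of $\phi^\psi$ is
\begin{equation}\label{eq:power}
\beta^\psi(\rho)=1-e^{-\lambda L}\int\psi(z)^2f(z-\rho)\,dz .
\end{equation}
It increases to $1$ with $|\rho|$.
\item There is exactly one $\lambda$ with $e^{-\lambda L}\int\psi^2f=1-\alpha$. For this $\lambda$ the size is $\alpha$.
\end{enumerate}
\end{Theorem}
\begin{proof}
a) Under $P_0$ the generator of $Z$ is $g\mapsto(fg')'/(2f)$. Let $T$ be the exit time from $(-c,c)$. By \eqref{eq:ode}, the process $e^{\lambda t}\psi(Z(t))$ stopped at $T$ is a martingale. Therefore
\[
E_0[\psi(Z(t))\ind\{T>t\}\mid Z(0)=z]=e^{-\lambda t}\psi(z).
\]
The process is Markov and reversible. Given $Z(t)=z$, its future and its reversed past are thus independent Ornstein--Uhlenbeck processes started at $z$. It follows that
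\[
E_0[1-\phi^\psi\mid Z(t)=z]=e^{-\lambda t}\psi(z)\cdot e^{-\lambda(L-t)}\psi(z)=e^{-\lambda L}\psi(z)^2
\]
for every $t$, and \eqref{eq:CM} gives \eqref{eq:power}. Monotonicity holds because $\psi^2$ is a mixture of indicators of symmetric intervals.

b) Let $\lambda_1<\lambda_2$. As long as both solutions are positive,
\[
\big(f(\psi_1'\psi_2-\psi_1\psi_2')\big)'=2(\lambda_2-\lambda_1)f\psi_1\psi_2>0 .
\]
So $\psi$ and $c$ decrease in $\lambda$. Both are continuous in $\lambda$, and $\psi\to1$ locally uniformly as $\lambda\to0$. Hence $e^{-\lambda L}\int\psi^2f$ decreases strictly and continuously from $1$ to $0$.
\end{proof}

For changes at a positive fraction of the sample, normality and the interpolation are asymptotically unnecessary.

\begin{Corollary}\label{cor:finite}
Let the $\varepsilon_i$ be i.i.d.\ with mean $0$ and variance $1$, and let $\hat\sigma^2$ be the sample variance. Fix $\tau_0\in(0,\frac12)$, put $j=\lceil\tau_0n\rceil$, and replace $L$ by $2\log((1-\tau_0)/\tau_0)$ in Theorem \ref{th:explicit}. Accept $H_0$ with probability
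\[
\psi(Z_j/\hat\sigma)\,\psi(Z_{n-j}/\hat\sigma)\,\ind\Big\{\max_{j\le k\le n-j}|Z_k|<c\hat\sigma\Big\}.
\]
Then the power converges to \eqref{eq:power}, uniformly in $j\le m\le n-j$ and $\rho\in\R$.
\end{Corollary}
\begin{proof}
It suffices to consider sequences along which $m/n$ converges and $\rho$ converges in $[-\infty,\infty]$. If $|\rho|\to\infty$, then $\hat\sigma^2/\sigma^2=O_P(1+\rho^2/n)$. So $|Z_m|/\hat\sigma\to\infty$ in probability, and both the power and \eqref{eq:power} tend to $1$. Otherwise $\hat\sigma\to\sigma$ in probability. By Donsker's theorem, $Z_k/\hat\sigma$ as a function of $t_k-t_j$ then converges weakly to some $P_{t,\rho}$. The functional \eqref{eq:test} is bounded. It is almost surely continuous, since the process leaves $[-c,c]$ immediately after reaching $\pm c$. The proof of \eqref{eq:power} covers every $t$.
\end{proof}

\subsection{Moving the locations onto a circle}
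Adding a little noise turns the change-point model exactly into one in which the locations differ by rotations. The use of a contraction to pass between normal models is standard (compare \citet{HT}). Put $\Lambda=L+4\log L$, $J=\lceil L^3\rceil$ and $D=2J+1$.

\begin{Lemma}\label{lem:circle}
For large $n$ there are a $\Lambda$-periodic group $(R_t)_{t\in\R}$ of rotations of $\R^D$, an orbit $v(t)=R_tv(0)$ and a linear map $A:V\to\R^D$ with $\|A\|\le1$ and $Au_k=v(t_k)$ for all $k$. The coordinates of $v$ are trigonometric polynomials of degree at most $J$, and
\begin{gather}
1-CL^{-2}\le|v(t)|^2\le1-L^{-2},\qquad |v'(t)|\le CL^2,\label{eq:v}\\
\int_0^L|A^*v(t)-u_{k(t)}|\,dt\le C .\label{eq:back}
\end{gather}
\end{Lemma}
\begin{proof}
By Poisson summation,
\[
K(x):=\sum_{i\in\mathbb Z}e^{-|x+i\Lambda|/2}=\frac1\Lambda\sum_{j\in\mathbb Z}\frac{\cos(2\pi jx/\Lambda)}{1/4+(2\pi j/\Lambda)^2}.
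\]
Let $K_J$ be the sum over $|j|\le J$. Both $K_J$ and $K-K_J$ are positive semidefinite, and $K_J(0)\ge1-C\Lambda/J$. Write $\R^D=\R\oplus(\R^2)^J$, and let $R_t$ rotate the $j$-th plane by $2\pi jt/\Lambda$. Choose $v(0)$ such that
\[
\ip{v(s)}{v(t)}=\frac{1-L^{-2}}{1+4L^{-2}}\,K_J(s-t),
\]
and define $A$ by $Au_k=v(t_k)$. With $q=e^{-\Lambda/2}$, summing the geometric series gives
\begin{equation}\label{eq:K}
K(x)=e^{-|x|/2}+\frac{q}{1-q}\big(e^{x/2}+e^{-x/2}\big),\qquad|x|\le\Lambda .
\end{equation}
For $y=\sum a_ku_k$, it follows from \eqref{eq:gram} and $qe^{L/2}=L^{-2}$ that
\[
\sum_{j,k}a_ja_kK(t_j-t_k)=|y|^2+\frac{2L^{-2}}{1-q}\ip{y}{u_1}\ip{y}{u_{n-1}}\le(1+4L^{-2})|y|^2 .
\]
Hence $\|A\|^2\le1-L^{-2}$. Together with $|v'|\le2\pi J/\Lambda$, this gives \eqref{eq:v}.

Since $0\le I-A^*A\le I$, we have $|A^*Au_k-u_k|^2\le1-|Au_k|^2\le CL^{-2}$. By \eqref{eq:K}, $|v(s)-v(t)|^2\le2(K(0)-K(s-t))\le|s-t|$ for $s,t\in[0,L]$. Now \eqref{eq:back} follows from \eqref{eq:grid}.
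\end{proof}

For the \textbf{change-point estimator} we obtain the following. The error is measured on the scale $t_k$, modulo $\Lambda$.

\begin{Corollary}\label{cor:est}
Let $\sigma$ be known and $n$ large. For every estimator $\hat m(Y)$ there is a randomised estimator $\hat t\in\R/\Lambda\mathbb Z$ such that, for every $\rho$, the law of $\hat t-t_m$ does not depend on $m$. For every Lipschitz loss $l:\R/\Lambda\mathbb Z\to[0,1]$,
\[
\Big|E\,l(\hat t-t_m)-\sum_k\pi_kE_{t_k,\rho}\,l(t_{\hat m}-t_k)\Big|\le C\,\frac{\log L+|\rho|+\operatorname{Lip}(l)}{L}.
\]
\end{Corollary}
\begin{proof}
Take standard normal vectors $\xi,\xi'$ and a uniform point $S$ of the circle, independent of each other and of $Y$. Put
\[
W=AY+(I-AA^*)^{1/2}\xi,\quad Y'=A^*R_SW+(I-A^*A)^{1/2}\xi',\quad\hat t=t_{\hat m(Y')}-S .
\]
Then $W\sim\N(\rho v(t_m),I)$ and $T=t_m+S$ is uniform. Given $T$, we have $Y'\sim\N(\rho A^*v(T),I)$. So the law of $\hat t-t_m=t_{\hat m(Y')}-T$ is free of $m$. The bound follows from \eqref{eq:back}, \eqref{eq:grid} and $P(T\notin[0,L])\le4(\log L)/L$.
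\end{proof}

\subsection{Arbitrary tests and unknown variance}
If $\sigma$ is unknown, the added noise has to be taken from the data. This destroys the symmetry at a few locations. The next lemma repairs one location without affecting any other. Its proof uses a path argument, as for Poincar\'e inequalities (\citet{DS}).

\begin{Lemma}\label{lem:repair}
Let $n$ be large and $n/3\le k\le2n/3$. Let $g$ be bounded with $E_0\,g(\ip{\omega}{u_k})=0$. Then there is a function $b(\omega)$ with $\|b\|_\infty\le C\sqrt n\,\|g\|_\infty$ and
\[
E_0[b\mid\ip{\omega}{u_k}=z]=g(z),\qquad E_0[b\mid\ip{\omega}{u_j}]=0\quad(j\ne k).
\]
\end{Lemma}
\begin{proof}
Let $S$ exchange the coordinates $k$ and $k+1$. This is an orthogonal involution of $V$ that fixes $u_j$ for all $j\ne k$. Since $|u_k-Su_k|=\sqrt2/s_k$, the angle $\theta$ between $u_k$ and $Su_k$ is of exact order $n^{-1/2}$. Put $x=\ip{\omega}{u_k}$, $x'=\ip{\omega}{Su_k}$ and $r=\lceil\pi/\theta\rceil$.

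On the sphere, $i\ge2$ steps of angle exactly $\theta$ can reach every point within angle $i\theta$. So we can choose random unit vectors $w_0,\dots,w_r$, independent of $\omega$, such that consecutive ones have angle $\theta$, and $w_0,w_r$ are independent and uniform. Let $x_i=\ip{\omega}{w_i}$. Then each pair $(x_i,x_{i+1})$ has the law of $(x,x')$, and $x_0,x_r$ are independent. Define
\[
q(z,z')=\sum_{i=0}^{r-1}E[g(x_0)\mid x_i=z,\ x_{i+1}=z'],\qquad b=q(x,x')-q(x',x).
\]
Clearly $|b|\le2r\|g\|_\infty$. As $b(S\omega)=-b(\omega)$, the conditional expectations for $j\ne k$ vanish. For bounded $\chi$, exchangeability of $(x,x')$ and telescoping give
\begin{align*}
E[b\,\chi(x)]&=E[q(x,x')(\chi(x)-\chi(x'))]\\
&=E[g(x_0)(\chi(x_0)-\chi(x_r))]=E[g(x)\chi(x)].\qedhere
\end{align*}
\end{proof}

\begin{Theorem}\label{th:equal}
Let $\phi$ be any test of level $\alpha$, possibly using $\sigma$. Then there is a non-randomised, scale invariant, location-free test $\phi^\circ$ of size $\alpha$ with
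\[
\beta_{\phi^\circ}(\rho)\ge\bar\beta_\phi(\rho)-C\,\frac{\log\log n}{\log n}\qquad\text{for all }\rho\in\R .
\]
\end{Theorem}
\begin{proof}
By Lemma \ref{lem:pure} it suffices to find a randomised test. For bounded $n$ the constant test $\alpha$ will do, so let $n$ be large. We may assume that $\phi$ has size exactly $\alpha$.

\emph{Step 1: a rotation invariant test.} For $w\in\R^D$ let
\[
G_0(w)=E\,\phi\big(A^*w+(I-A^*A)^{1/2}\xi'\big),
\]
with $\xi'$ standard normal in $V$. Put $G(w)=1$ if $\sup_t|\ip{v(t)}{w}|>\log L$, and $G(w)=\Lambda^{-1}\int_0^\Lambda G_0(R_sw)\,ds$ otherwise. Then $G$ is invariant under all $R_t$.

The mean of $G_0$ under $\N(\rho v(t),I)$ equals the mean of $\phi$ under $\N(\rho A^*v(t),I)$. By \eqref{eq:back}, for $W\sim\N(\rho v(t),I)$ and any $t$,
\begin{equation}\label{eq:G}
E\,G(W)\ge\bar\beta_\phi(\rho)-C(\log L+|\rho|)/L .
\end{equation}
By Bernstein's inequality for trigonometric polynomials, $\sup_t|\ip{v(t)}{w}|$ is at most twice the maximum over $\lceil2\pi J\rceil$ equidistant points. For $\rho=0$ it therefore exceeds $\log L$ with probability at most $CJe^{-(\log L)^2/8}\le C/L$. So the size of $G$ is within $C/L$ of $\alpha$.

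\emph{Step 2: noise and scale from the data.} Put $N=\lceil L^5\rceil$ and $\nu=D+N$. Choose a set $\mathcal K$ of $\nu$ even integers in $[n/3,2n/3]$. For $k\in\mathcal K$ define $e_k\in V$ by $\ip{e_k}{y}=(y_k-y_{k+1})/\sqrt2$. These vectors are orthonormal, and $e_k\perp u_j$ for $j\ne k$. Let $\Pi$ be the projection onto their orthogonal complement, and put $A_0=A\Pi$. Split the vector $(\ip{e_k}{y})_{k\in\mathcal K}$ into $\xi\in\R^D$ and $\zeta\in\R^N$, and set
\[
Q_\pm y=\big(A_0y\pm(I-A_0A_0^*)^{1/2}\xi,\ \pm\zeta\big)\in\R^\nu .
\]
Then $Q_\pm Q_\pm^*=I$, and $Q_\pm u_m=(v(t_m),0)$ for $m\notin\mathcal K$. With $F(w,\zeta)=G(\sqrt N\,w/|\zeta|)$ and $F(w,0)=1$, define the scale invariant test
\[
\phi_1(y)=\tfrac12F(Q_+y)+\tfrac12F(Q_-y).
\]

Let $m\notin\mathcal K$. The power of $\phi_1$ is $E\,G(sW)$, where $W\sim\N(\rho v(t_m),I)$ is independent of $s=(N/\chi^2_N)^{1/2}$. By Pinsker's inequality, the total variation distance between $\N(sx,s^2I)$ and $\N(x,I)$ on $\R^D$ is at most $C|s-1|(\sqrt D+|x|)$. Also $E|s-1|\le CN^{-1/2}$. So the power differs from $E\,G(W)$ by at most $C(1+|\rho|)/L$. In particular, the size is within $C/L$ of $\alpha$.

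If $|\rho|\ge4\log L$, then with probability at least $1-C/L$ we have $s\ge\frac12$ and $|\ip{v(t_m)}{W}|>2\log L$, and hence $G(sW)=1$. Using \eqref{eq:G} for smaller $|\rho|$, we get
\begin{equation}\label{eq:phi1}
\beta_{\phi_1}(m,\rho)\ge\bar\beta_\phi(\rho)-C(\log L)/L\qquad(m\notin\mathcal K,\ \rho\in\R).
\end{equation}

\emph{Step 3: the locations in $\mathcal K$.} Let $h_k(z)=E_0[\phi_1\mid\ip{\omega}{u_k}=z]$. In the notation of Lemma \ref{lem:smooth},
\[
h_k(z)=\tfrac12\Gamma(Q_+u_k,z)+\tfrac12\Gamma(Q_-u_k,z).
\]
By the invariance of $G$, the function $h(z)=\Gamma((v(t),0),z)$ does not depend on $t$. Hence $h_m=h$ for $m\notin\mathcal K$. We claim that
\begin{equation}\label{eq:claim}
\|h_k-h\|_\infty\le L^C/n\qquad(k\in\mathcal K).
\end{equation}
Averaging the coordinates $k$ and $k+1$ shows that $2s_k\Pi u_k=s_{k-1}u_{k-1}+s_{k+1}u_{k+1}$. Moreover, $s_{k\pm1}/s_k-1$ and $t_{k\pm1}-t_k$ are $O(1/n)$. By \eqref{eq:v}, we can therefore write $Q_\pm u_k=p_k\pm r_k$, where
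\[
|p_k-(v(t_k),0)|\le CL^2/n,\qquad |r_k|\le|\ip{e_k}{u_k}|\le Cn^{-1/2}.
\]
All $p$ within $Cn^{-1/2}$ of $(v(t_k),0)$ satisfy $1-|p|^2\ge L^{-2}/2$.

If $dz^2\le L^6$, Lemma \ref{lem:smooth}~a) bounds the first two derivatives of $\Gamma(\cdot,z)$ at these $p$ by $L^C$. In the Taylor expansion of $h_k(z)$ around $p_k$, the terms linear in $r_k$ cancel. This gives the bound in \eqref{eq:claim}.

If $dz^2>L^6$, we use Lemma \ref{lem:smooth}~b). By the exponential tail bounds for $\chi^2$-variables, $U\le8\nu/d\le z^2/64$ with probability at least $1-1/n$. For the same $p$, the vector $(w,\zeta)=Q\omega$ is then within $|z|/4$ of $z(v(t_k),0)$. So $|\ip{v(t_k)}{w}|\ge|z|/2$ and $|\zeta|\le|z|/4$. As $2\sqrt N>\log L$, this forces $F=1$. Hence $h_k(z)$ and $h(z)$ both lie in $[1-1/n,1]$, and \eqref{eq:claim} is proved.

\emph{Step 4: repair.} Under $H_0$, both $h(\ip{\omega}{u_k})$ and $h_k(\ip{\omega}{u_k})$ have mean $E_0\phi_1$. For $k\in\mathcal K$, let $b_k$ be the function given by Lemma \ref{lem:repair} for $g=h-h_k$. By \eqref{eq:claim}, $\epsilon:=\sum_k\|b_k\|_\infty\le L^Cn^{-1/2}$. The function
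\[
\phi_2=\Big(\phi_1+\sum_{k\in\mathcal K}b_k+\epsilon\Big)\Big/(1+2\epsilon)
\]
is a scale invariant test. Its conditional expectation given $\ip{\omega}{u_m}$ is $(h+\epsilon)/(1+2\epsilon)$ for \emph{every} $m$. By Lemma \ref{lem:cond} it is location-free. Since $|\phi_2-\phi_1|\le2\epsilon$, it satisfies \eqref{eq:phi1}, and its size is within $C/L$ of $\alpha$. Mixing it with the constant $0$ or $1$, with weight at most $C/L$, makes the size exactly $\alpha$.
\end{proof}

\section{Power comparison}\label{sec:power}
From now on, $\lambda$ and $c$ are those of the size $\alpha$ test in Theorem \ref{th:explicit}. Put $\kappa=-\log(1-\alpha)$ and $c'=c+2(\log c)/c$.

\begin{Lemma}\label{lem:c}
As $n\to\infty$,
\begin{enumerate}
\item $\lambda\sim cf(c)\sim\kappa/L$, $c\sim\sqrt{2\log\log n}$ and $e^{-\lambda L}=1-\alpha+O(c/L)$;
\item $P_0(\sup_t|Z(t)|\ge c')\le Cc^{-2}$.
\end{enumerate}
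\end{Lemma}
\begin{proof}
First let $\lambda\to0$ in any way. Then $c\to\infty$. By \eqref{eq:ode},
\begin{equation}\label{eq:psi}
-\psi'(z)=\frac{\lambda}{f(z)}\cdot2\int_0^z\psi f\le\frac{\lambda}{f(z)},\qquad0\le z<c .
\end{equation}
The factor $2\int_0^z\psi f$ tends to $1$ uniformly on $[c/2,c]$, and $\int_{c/2}^c1/f\sim\int_0^c1/f\sim1/(cf(c))$. Integrating \eqref{eq:psi} over $(0,c)$ gives $\lambda\sim cf(c)$. Further,
\[
1-\int\psi^2f\le2\int(1-\psi)f\le4\lambda\int_0^c\frac{\Phi(-z)}{f(z)}\,dz\le C\lambda c .
\]
The size $\alpha$ test has $\lambda\le\kappa/L\to0$, so a) follows from Theorem \ref{th:explicit}~b).

Every large $x$ is the zero $c(\lambda')$ for some small $\lambda'$. The corresponding test rejects whenever $\sup|Z|\ge x$, and by the above its size is at most $C(L+x)xf(x)$. Take $x=c'$ and use $f(c')\le f(c)/c^2$.
\end{proof}

For a function $g$ on $(0,\infty)$, extended by $0$ to $\R$, put
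\[
\I(g)=\frac1L\int_0^L\frac{g(Z(t))}{f(Z(t))}\,dt .
\]
Then $E_0\I(g)=\int g$ and $E_0|\I(g)|\le\int|g|$. Let $f_\rho(z)=f(z-\rho)+f(z+\rho)$ for $z>0$. By \eqref{eq:CM} and the symmetry $Z\mapsto-Z$, every two-sided path test satisfies
\begin{equation}\label{eq:fold}
1-B_\phi(\rho)=E_0[(1-\phi)\,\I(f_\rho)].
\end{equation}

\begin{Lemma}\label{lem:var}
Let $n$ be large and $j\in\{0,1\}$. Suppose that $\int|g|\le3$ and $|g(z)|\le C(c-z)^j\ind\{0<z<c\}$. Then the standard deviation of $\I(g)$ under $P_0$ is at most $Cc^{-j-1}$.
\end{Lemma}
\begin{proof}
Expand $g/f=\sum_{i\ge0}g_i\mathrm{He}_i$ in Hermite polynomials. By Mehler's formula, the covariance of $(g/f)(Z(t))$ at lag $x$ is $\sum_{i\ge1}g_i^2\,i!\,e^{-i|x|/2}$. The function $\Theta(z)=\int_{-\infty}^zg-\Phi(z)\int g$ equals $-f\sum_{i\ge1}g_i\mathrm{He}_{i-1}$. Hence
\[
\operatorname{Var}_0\I(g)\le\frac4L\sum_{i\ge1}g_i^2\,(i-1)!=\frac4L\int\frac{\Theta^2}{f}.
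\]
We have $|\Theta(z)|\le3\Phi(-|z|)+C(c-z)^{j+1}\ind\{0<z<c\}$, and $f(z)\ge f(c)e^{c(c-z)/2}$ on $(0,c)$. So the variance is at most $CL^{-1}(1+c^{-2j-3}/f(c))$. By Lemma \ref{lem:c}, this is at most $Cc^{-2j-2}$.
\end{proof}

Let $\beta^{\rm env}(\rho)$ be the supremum of $\bar\beta_\phi(\rho)$ over all two-sided tests of level $\alpha$. These tests may use both $\sigma$ and $|\rho|$. Thus $\beta^{\rm env}(\rho)$ bounds the power of every two-sided location-free test. By symmetrisation, it also bounds $\min_{m,\pm}\beta_\phi(m,\pm\rho)$ for \emph{every} test of level $\alpha$.

\begin{Theorem}\label{th:best}
\begin{enumerate}
\item Uniformly in $\rho\in\R$, both $\beta^\psi(\rho)$ and $\beta^{\rm env}(\rho)$ equal
\[
\alpha+(1-\alpha)\Phi(|\rho|-c)+O\big((\log\log n)^{-1/2}\big).
\]
\item There is a non-randomised, scale invariant, location-free test $\phi^*$ of size $\alpha$ such that
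\[
\beta_{\phi^*}(\rho)\ge\beta^{\rm env}(\rho)-C\,\frac{(\log\log\log n)^2}{\log\log n}\qquad\text{for all }\rho\in\R .
\]
\item Let $\phi^{\rm LR}$ be the size $\alpha$ test that rejects for large $\max_k|Z_k|$. Then
\[
\liminf_{n\to\infty}\sqrt{\log\log n}\,\big(\beta^\psi(c)-\beta_{\phi^{\rm LR}}(1,c)\big)\ge\frac{3(1-\alpha)}{4\sqrt\pi},
\]
and the same holds with $\beta_{\phi^*}$ in place of $\beta^\psi$.
\end{enumerate}
\end{Theorem}
\begin{proof}
As before, we may assume that $n$ is large. Let $\phi$ be a two-sided test, without loss of generality of size exactly $\alpha$.

a) By \eqref{eq:fold} and Lemma \ref{lem:var} with $j=0$,
\[
1-B_\phi(\rho)\ge E_0[(1-\phi)\,\I(f_\rho\ind_{(0,c)})]\ge(1-\alpha)\int_0^cf_\rho-C/c .
\]
On the other hand, \eqref{eq:power} gives $1-\beta^\psi(\rho)\le e^{-\lambda L}\int_0^cf_\rho$. Here $\int_0^cf_\rho=\Phi(c-|\rho|)+O(\Phi(-c))$. For $|\rho|\le2c$, the claim follows from \eqref{eq:avg}, Lemma \ref{lem:c} and $\beta^\psi\le\beta^{\rm env}$. For $|\rho|>2c$, both functions and the main term are at least $\Phi(c)$.

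b) We show that the test that is optimal at $|\rho|=c$ is nearly optimal at every $\rho$. Let $\phi_0$ be a two-sided Neyman--Pearson path test of size $\alpha$ for $P_0$ against $\frac1{2L}\int_0^L(P_{t,c}+P_{t,-c})\,dt$. It maximises $B_{\cdot}(c)$ among two-sided path tests of level $\alpha$. With $\Omega=\{\sup|Z|<c'\}$, put
\[
a_0=(1-\phi_0)\ind_\Omega,\qquad a=(1-\phi)\ind_\Omega .
\]
By Lemma \ref{lem:c}, the tests $1-a_0$ and $1-a$ have sizes in $[\alpha,\alpha+Cc^{-2}]$. Scaling $1-a$ down to size $\alpha$ shows that $B_{1-a}(c)\le B_{\phi_0}(c)+Cc^{-2}\le B_{1-a_0}(c)+Cc^{-2}$. By \eqref{eq:fold}, this means
\begin{equation}\label{eq:NP}
E_0[(a_0-a)\,\I(f_c)]\le Cc^{-2}.
\end{equation}

For any $\rho$, let $\theta=f_\rho(c)/f_c(c)\in[0,2]$ and $g=f_\rho-\theta f_c$. Then $\int|g|\le3$, and $|g(z)|\le C|z-c|$ because $g(c)=0$. Since $a_0$ and $a$ vanish outside $\Omega$,
\begin{align*}
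B_{1-a}(\rho)-B_{1-a_0}(\rho)&=\theta E_0[(a_0-a)\,\I(f_c)]+E_0[(a_0-a)\,\I(g\ind_{(0,c)})]\\
&\quad+E_0[(a_0-a)\,\I(g\ind_{[c,c')})].
\end{align*}
The first term is at most $Cc^{-2}$ by \eqref{eq:NP}. So is the second, by $|E_0(a_0-a)|\le Cc^{-2}$ and Lemma \ref{lem:var} with $j=1$. The third is at most $\int_c^{c'}|g|\le C(\log c)^2/c^2$.

Let $\tilde\phi$ be $1-a_0$ scaled down to size $\alpha$. It depends neither on $\phi$ nor on $\rho$. As $1-a\ge\phi$, we have shown that
\[
B_{\tilde\phi}(\rho)\ge B_\phi(\rho)-C(\log c)^2/c^2 .
\]
For $|\rho|\le2c'$, \eqref{eq:avg} allows us to replace $B$ by $\bar\beta$ on both sides. For $|\rho|>2c'$, the power of $\tilde\phi$ is at least $1-Cc^{-2}$ at every location, because $a_0=0$ if $|Z_m|\ge c'$. Now apply Theorem \ref{th:equal} to $\tilde\phi$, and use $c^2\sim2\log\log n$.

c) Put $\ell=\log\log n$. The Darling--Erd\H os theorem (\citet[Theorem 2.1.2]{CH}) states that
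\[
P_0\Big(\sqrt{2\ell}\,\max_k|Z_k|\le2\ell+\tfrac12\log\ell-\tfrac12\log\pi+x\Big)\to\exp(-2e^{-x}).
\]
So the critical value $c_1$ of $\phi^{\rm LR}$ satisfies $Lc_1f(c_1)\to\kappa$. By Lemma \ref{lem:c}, $c_1=c+o(1/c)$.

Condition on $Z_1=z$ with $|z|\le c_1$, and put $k_0=\lceil c^6\rceil$. Then $Z_k\sim\N(r_kz,1-r_k^2)$, where $r_k=\ip{u_1}{u_k}\le k^{-1/2}$. A crossing at some $2\le k<k_0$ has probability at most $2k_0\Phi(-c_1/4)=O(c^{-2})$. The law of $Z_{k_0}$ is within $O(c^{-2})$ of $\N(0,1)$ in total variation. By the Markov property, a crossing at some $k\ge k_0$ thus has probability at most $\alpha+O(c^{-2})$. Integration against $f(z-c)$ gives
\[
1-\beta_{\phi^{\rm LR}}(1,c)\ge(1-\alpha)/2-o(1/c).
\]

By \eqref{eq:psi} and Lemma \ref{lem:c}, $\psi(c-y/c)\le\lambda\int_{c-y/c}^c1/f\to1-e^{-y}$ for fixed $y>0$. Fatou's lemma yields
\[
\liminf_{n\to\infty}c\int_0^c(1-\psi(z)^2)f(z-c)\,dz\ge f(0)\int_0^\infty\big(1-(1-e^{-y})^2\big)dy=\frac{3}{2\sqrt{2\pi}} .
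\]
Inserting this in \eqref{eq:power},
\[
1-\beta^\psi(c)\le(1-\alpha)\Big(\frac12-\frac{3}{2\sqrt{2\pi}\,c}\Big)+o(1/c).
\]
The claim for $\beta^\psi$ follows from $c\sim\sqrt{2\ell}$. The claim for $\beta_{\phi^*}$ then follows from b).
\end{proof}

\section{Conclusion and discussion}
The dependence of the power on the location cannot be removed by any fixed weighting of the CUSUM statistic. Other tests remove it completely, in finite samples and for unknown variance. The loss in average power is smaller than every negative power of $\log\log n$, and one such test is uniformly best to an accuracy that the likelihood ratio test does not reach.

The test \eqref{eq:test} is the one suited to practice, since its critical value solves a single equation. Theorems \ref{th:equal} and \ref{th:best}~b) are existence results, and their bounds on the power become informative only for very large $n$. All exact statements use normality. For other errors we have only Corollary \ref{cor:finite}. Applied to the Bayes estimator for the prior $(\pi_m)$, Corollary \ref{cor:est} gives a location-free estimator that is minimax, up to the stated error, for a given $\rho$ and loss. Whether one estimator achieves this for all $\rho$ is not settled here.

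\appendix
\section{Two lemmas on the sphere}
In this appendix $\omega$ is uniform on the unit sphere of $V$.

\begin{Lemma}\label{lem:smooth}
Let $d\ge40$ and $1\le\nu\le d/4$, and let $F:\R^\nu\to[0,1]$ be measurable. Let $Q:V\to\R^\nu$ satisfy $QQ^*=I$, and let $u$ be a unit vector such that $p=Qu$ satisfies $1-|p|^2\ge\eta>0$. Then
\[
\Gamma(p,z)=E[F(Q\omega)\mid\ip{\omega}{u}=z]
\]
depends on $(Q,u)$ only through $p$. Moreover:
\begin{enumerate}
\item for $|z|\le\frac12$, the first and second derivatives of $\Gamma(\cdot,z)$ at $p$, in any unit direction, are bounded by $C\eta^{-6}(\nu+dz^2)^2$;
\item given $\ip{\omega}{u}=z$, we have $|Q\omega-zp|^2\le U$, where $U$ is distributed as a ratio $\chi^2_\nu/\chi^2_{d-1-\nu}$ of independent variables.
\end{enumerate}
\end{Lemma}
\begin{proof}
Write $u=Q^*p+\sqrt{1-|p|^2}\,u'$ with a unit vector $u'\in\ker Q$. Then $(Q\omega,\ip{\omega}{u'})$ consists of $\nu+1$ orthonormal coordinates of $\omega$. Its density at $x$ is proportional to $(1-|x|^2)_+^M$, where $M=(d-\nu-3)/2>2$. So the density $g_p(y,z)$ of $(Q\omega,\ip{\omega}{u})$ is a constant multiple of
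\[
(1-|p|^2)^{-1/2}\Delta_+^M,\qquad\Delta=1-|y|^2-\frac{(z-\ip{y}{p})^2}{1-|p|^2}.
\]
This depends only on $p$ and is twice continuously differentiable in $p$. The marginal density of $z$ does not depend on $p$.

The quantity $\Delta$ is the squared distance of $\omega$ from the space $\mathcal E$ spanned by $u$ and the range of $Q^*$. In particular, $z^2+|y|^2\le2(1-\Delta)$. Given $z$, we have $\omega=zu+\sqrt{1-z^2}\,\omega'$, with $\omega'$ uniform on the sphere of $u^\perp$. The projection of $\omega'$ onto the $\nu$-dimensional space $\mathcal E\cap u^\perp$ has squared length $U/(1+U)$, with $U$ as stated. This proves b), and shows that
\[
(1-\Delta)/\Delta=(z^2+U)/(1-z^2).
\]
The first two derivatives of $\Delta$ in $p$ are bounded by $C\eta^{-3}(z^2+|y|^2)$. Hence those of $g_p$ are bounded by $C\eta^{-6}(1+d(1-\Delta)/\Delta)^2g_p$. Integrating over $y$ and using $E[(dU)^2]\le C\nu^2$ gives a).
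\end{proof}

The last lemma is an analogue of a result of \citet{GKRS} on densities with given marginals.

\begin{Lemma}\label{lem:pure}
For every scale invariant test there is a non-randomised scale invariant test with the same power for all $m$ and $\rho$.
\end{Lemma}
\begin{proof}
Consider all tests on the sphere that have the same conditional expectations as the given one, given each $\ip{\omega}{u_k}$. They form a convex, weak$^*$ compact subset of $L^\infty$. By the Krein--Milman theorem it has an extreme point $\phi$. By Lemma \ref{lem:cond}, it remains to show that $\phi\in\{0,1\}$ almost everywhere.

Suppose that $\mathcal A=\{\epsilon<\phi<1-\epsilon\}$ has positive measure for some $\epsilon>0$. Let $R$ rotate the plane of vectors in $V$ supported on $\{1,2,3\}$, and let $R'$ do the same for $\{4,5,6\}$. These rotations commute, and each $u_k$ is fixed by one of them. For small nonzero angles, the set of $\omega$ with $\omega,R\omega,R'\omega,RR'\omega\in\mathcal A$ has positive measure. These four points are almost surely distinct. So there is a set $\mathcal B$ of positive measure such that $\mathcal B,R\mathcal B,R'\mathcal B,RR'\mathcal B$ are disjoint subsets of $\mathcal A$. The function
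\[
b=\ind_{\mathcal B}-\ind_{R\mathcal B}-\ind_{R'\mathcal B}+\ind_{RR'\mathcal B}
\]
has conditional expectation $0$ given any $\ip{\omega}{u_k}$. Thus both tests $\phi\pm\epsilon b$ belong to the set, which contradicts extremality.
\end{proof}

\end{document}
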